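\documentclass{article}
\usepackage{times,amssymb,amsmath,amsthm}

\title{Consistency of the Scaled and Projected Kernel Density Estimator by Two Moments of the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\rn{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dsign{\mathcal{D}_\sigma^n}
\def\ftar{f_{tar}}
\def\fcon{f_{con}}
\def\fobs{f_{obs}}
\def\gh{\widehat{g}}
\def\rh{\widehat{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem*{assmA}{Assumption A}

\begin{document}
\maketitle

\begin{abstract}
A kernel density estimator (KDE) built from a contaminated sample estimates the contamination along with the density of interest. Vandermeulen \& Scott introduced the scaled and projected KDE (SPKDE) to remove this contamination and proved that it is consistent. We give a short and elementary proof of their theorem. We study the residual, the part of the scaled KDE that the projection discards. Up to vanishing errors, the residual is no longer in mean square than its infinite sample counterpart $r$, and its mean inner product with $r$ is at least $\|r\|^2$. Expanding a square then shows that it converges to $r$. The argument needs no theory of projection operators, no subsampling, and no concentration inequality. It also shows that $L^1$ consistency and decontamination hold without assuming that the density is square integrable.
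\end{abstract}

\section{Introduction}

Samples used for density estimation often contain observations that do not come from the probability density function (pdf) of interest. A standard model is $\fobs=(1-\varepsilon)\ftar+\varepsilon\fcon$, where $\ftar$ is the target and $\fcon$ is the contamination. The KDE converges to $\fobs$, so it must be modified if the goal is $\ftar$.

Vandermeulen \& Scott \cite{vs14} proposed multiplying the KDE by a constant $\beta$ and taking the nearest weighted KDE in the $L^2$ norm. The result is the SPKDE. Their main theorem says that, for samples from a square integrable pdf $f$, the SPKDE converges to the pdf of the form $\max\{\beta f-\alpha,0\}$. They deduce that it recovers $\ftar$ when $\beta=1/(1-\varepsilon)$ and $\fcon$ attains its maximum throughout the support of $\ftar$.

Other robust KDEs include the M-estimator of Kim \& Scott \cite{ks12} and the median-of-means estimator of Humbert et al.\ \cite{humbert20}, who point out that the analysis of the SPKDE came with no rate of convergence. The only earlier proof of SPKDE consistency that we know of is the one in \cite{vs14}. We keep two of its ideas: an inequality satisfied by the limit, and the use of a competing weighted KDE built from the unknown density. Section \ref{sec:compare} compares the two proofs and credits the other ingredients.

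This paper derives the three consistency results of \cite{vs14}, its Theorem 1, Corollary 1 and Theorem 2, from two moment bounds on the residual of the projection. Our versions carry the same numbers. They give convergence in mean and an explicit finite sample bound, and the $L^1$ results no longer require $f\in L^2$. Complete proofs are given in the appendix and cite nothing from \cite{vs14}.

\section{Contamination Model and Decontamination Procedure}

All functions are Borel functions on $\rn^d$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for $\|\cdot\|_2$, $t_+$ for $\max\{t,0\}$, and $\ip{v}{w}$ for $\int vw$ whenever $vw$ is integrable.

\subsection{Contamination Model}

The following condition on the pdfs $\ftar$ and $\fcon$ was introduced in \cite{vs14}.

\begin{assmA}
For some constant $u$ we have $\fcon\le u$ almost everywhere, with equality almost everywhere on the support of $\ftar$.
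\end{assmA}

Such contamination raises the target by a constant, which suggests scaling the observed density and cutting it horizontally.

\subsection{Decontamination Procedure}

Fix a pdf $f$ and $\beta\ge1$. A cut at height $\alpha\ge0$ splits $\beta f$ into an upper and a lower part,
\[
\beta f=g+r,\qquad g=(\beta f-\alpha)_+,\qquad r=\min\{\beta f,\alpha\}.
\]

\begin{lem}\label{lem:cut}
There is an $\alpha\ge0$ for which $g$ is a pdf. For any such $\alpha$ we have $r\in L^2$ and
\begin{equation}\label{eq:flat}
\ip{r}{h}\le\alpha=\ip{r}{g}\qquad\text{for every pdf }h.
\end{equation}
If $f\in L^2$, then $g$ is the unique minimizer of $\|\beta f-h\|$ over all pdfs $h\in L^2$.
\end{lem}

From now on $\alpha$ is any such height. The last assertion identifies $g$ with the infinite sample SPKDE, written $f'_\beta$ in \cite{vs14}, and has no other role in our proof.

\section{Scaled and Projected Kernel Density Estimator}

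Let $X_1,\dots,X_n$ be iid with pdf $f$. Let $k$ be any pdf in $L^2$, and put $k_\sigma(x)=\sigma^{-d}k(x/\sigma)$ and $K_i=k_\sigma(\cdot-X_i)$. The KDE is $\bar f=\frac1n\sum_1^nK_i$, and the set $\dsign$ of weighted KDEs is the convex hull of $K_1,\dots,K_n$. The SPKDE, written $f^n_{\sigma,\beta}$ in \cite{vs14}, and its \emph{residual} are\footnote{The minimum is attained because the simplex of weights is compact. The optimal weight vector of least Euclidean norm is a Borel function of the sample, so the expectations below are defined.}
\[
\gh=\arg\min_{h\in\dsign}\|\beta\bar f-h\|,\qquad \rh=\beta\bar f-\gh .
\]
Limits are taken under the usual bandwidth conditions,
\begin{equation}\label{eq:bw}
n\to\infty,\qquad\sigma\to0,\qquad n\sigma^d\to\infty .
\end{equation}

Beyond basic integration theory we use only two textbook facts about convolution (\cite{folland}, 8.7 and 8.14(a)): for $p\in\{1,2\}$ and $v\in L^p$,
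\begin{equation}\label{eq:conv}
\|k_\sigma*v\|_p\le\|v\|_p,\qquad \|k_\sigma*v-v\|_p\to0\quad\text{as }\sigma\to0 .
\end{equation}
Our bounds involve the bias and the noise level of the scaled KDE,
\[
b=\beta(k_\sigma*f-f),\qquad \tau=\frac{\beta\|k_\sigma\|}{\sqrt n}=\frac{\beta\|k\|}{\sqrt{n\sigma^d}} .
\]
Under \eqref{eq:bw} we have $\tau\to0$ and $\|b\|_1\to0$, and also $\|b\|\to0$ if $f\in L^2$.

For a random function $Z$ let $\|Z\|_*=(\E\|Z\|^2)^{1/2}$. This is the $L^2$ norm on the product of the sample space with $\rn^d$, so it obeys the triangle inequality. We first record the usual variance bound for a KDE, with weights allowed.

\begin{lem}\label{lem:var}
For $0\le v\le\beta f$ let $T_v=\frac1n\sum_1^n\frac{v(X_i)}{f(X_i)}K_i$. Then $\E T_v=k_\sigma*v$ and $\|T_v-k_\sigma*v\|_*\le\tau$.
\end{lem}

Since $f(X_i)>0$ almost surely, the ratios are defined and $\beta\bar f=T_{\beta f}=T_g+T_r$.

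A vector that is no longer than $r$, and whose inner product with $r$ is at least $\|r\|^2$, must equal $r$. The next lemma says that $\rh$ nearly has both properties. It is short because $\gh$ is a minimizer, and it is aligned with $r$ because $\gh$ is a pdf.

\begin{lem}\label{lem:res}
$\|\rh\|_*\le\|r\|+2\tau$ \ and \ $\E\ip{r}{\rh}\ge\|r\|^2-\alpha\|b\|_1$.
\end{lem}

It follows that the error of the SPKDE is the bias $b$ plus a term that vanishes in mean square.

\begin{thm}\label{thm:main}
For every pdf $f$ and every $\beta\ge1$,
\[
\|\gh-g-b\|_*\le\delta:=\tau+\bigl(4\tau\|r\|+4\tau^2+2\alpha\|b\|_1\bigr)^{1/2}.
\]
Under \eqref{eq:bw} we have $\delta\to0$, and if in addition $f\in L^2$ then $\E\|\gh-g\|^2\to0$.
\end{thm}

The bias always vanishes in $L^1$, so convergence in that norm needs no assumption on $f$.

\begin{cor}\label{cor:l1}
For every pdf $f$ and every $\beta\ge1$, under \eqref{eq:bw} we have $\E\|\gh-g\|_1\to0$.
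\end{cor}

For $\beta=1$ this is the $L^1$ consistency of the ordinary KDE for all densities, for which see Devroye \cite{devroye83}.

\subsection{SPKDE Decontamination}

Under Assumption A the upper part of the correctly scaled $\fobs$ is the target itself. This gives the following.

\begin{thm}\label{thm:decon}
Let $\ftar$ and $\fcon$ satisfy Assumption A, let $\varepsilon\in[0,1)$, and let the sample come from $\fobs=(1-\varepsilon)\ftar+\varepsilon\fcon$. If $\beta=1/(1-\varepsilon)$, then under \eqref{eq:bw} we have $\E\|\gh-\ftar\|_1\to0$.
\end{thm}

By Markov's inequality, Theorem \ref{thm:main}, Corollary \ref{cor:l1} and Theorem \ref{thm:decon} imply the convergence in probability asserted in \cite{vs14}.

\subsection{Comparison with Earlier Work}\label{sec:compare}

The proof in \cite{vs14} first identifies $g$ as a projection onto the $L^2$ closure of the set of pdfs. It then passes from $\gh$ to $g$ through a third function, the projection of $\beta f$ onto $\dsign$. The distance from $\gh$ to this function is controlled by the nonexpansiveness of projections and by KDE consistency, which is proved with a Hilbert space Hoeffding inequality. The distance from this function to $g$ takes three more steps. Rejection sampling produces a subsample from $g$. The strong law of large numbers controls its random size, so that KDE consistency can be applied again. Finally, strong convexity turns convergence of minimum values into convergence of minimizers.

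Lemma \ref{lem:res} and the expansion of one square replace this chain. There is no intermediate projection, and we need not show that any competitor converges to $g$. We only bound the length of a competitor's residual, and a variance computation is enough for that. Working with residuals is also what frees the $L^1$ results from the hypothesis $f\in L^2$, since $r$ is square integrable even when $f$ and $g$ are not.

Several ingredients are not new. The content of Lemma \ref{lem:cut}, including inequality \eqref{eq:flat}, is in \cite{vs14}, and corrections of the form $(\,\cdot-\alpha)_+$ appear earlier in Gajek \cite{gajek86} and Glad, Hjort \& Ushakov \cite{glad03}. Our competitor is the self-normalized importance sampling version of the one in \cite{vs14}: its weights are proportional to the acceptance probabilities of rejection sampling. Similarly weighted KDEs are used to estimate mixture components, for example by Chagny et al.\ \cite{chagny20}. Deducing convergence from a norm bound and an inner product is the classical Radon--Riesz argument, and the passage to $L^1$ is Scheff\'e's \cite{scheffe47}.

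\section{Conclusion}

The consistency of the SPKDE rests on two of its properties: no weighted KDE is closer to the scaled KDE, and it is a pdf. The first bounds a second moment of the residual from above and the second bounds a first moment from below. Together they force the residual to converge to $\min\{\beta f,\alpha\}$. What remains of the error is that of an ordinary KDE multiplied by $\beta$.

\section*{Appendix}
\subsection*{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
By dominated convergence, $a\mapsto\int(\beta f-a)_+$ is continuous on $[0,\infty)$ and tends to $0$ as $a\to\infty$. It equals $\beta\ge1$ at $0$, so it equals $1$ at some $\alpha$. For any such $\alpha$ we have $0\le r\le\alpha$, with $r=\alpha$ wherever $g>0$. This gives \eqref{eq:flat} and $\|r\|^2\le\alpha\int r\le\alpha\beta$. If $f\in L^2$ then $g\in L^2$, and for every pdf $h\in L^2$ inequality \eqref{eq:flat} gives
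\[
\|\beta f-h\|^2=\|r\|^2+2\ip{r}{g-h}+\|g-h\|^2\ge\|\beta f-g\|^2+\|g-h\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
For almost every $x$, $T_v(x)$ is an average of $n$ iid variables with mean $(k_\sigma*v)(x)$ and second moment at most $\beta^2\E[K_1(x)^2]$. Integrating its variance over $x$ gives
$\|T_v-k_\sigma*v\|_*^2\le\beta^2\|k_\sigma\|^2/n=\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The total weight in $T_g$ is $m=\frac1n\sum_1^n g(X_i)/f(X_i)$, which has mean $1$ and variance at most $\beta^2/n$. Write $T_g=mh$ with $h\in\dsign$, taking $h=K_1$ if $m=0$. Every element of $\dsign$ has norm at most $\|k_\sigma\|$, so $\|(m-1)h\|_*\le\tau$. By the minimality of $\gh$, Lemma \ref{lem:var} and \eqref{eq:conv},
\[
\|\rh\|_*\le\|\beta\bar f-h\|_*=\|T_r+(m-1)h\|_*\le\|k_\sigma*r\|+2\tau\le\|r\|+2\tau .
\]
Since $\gh$ is a pdf, \eqref{eq:flat} gives $\ip{r}{\gh}\le\ip{r}{g}$. Using $\E[\beta\bar f]=g+r+b$ and $0\le r\le\alpha$, we get
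\[
\E\ip{r}{\rh}\ge\E\ip{r}{\beta\bar f-g}=\ip{r}{r+b}\ge\|r\|^2-\alpha\|b\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:res},
\[
\|\rh-r\|_*^2=\|\rh\|_*^2-2\E\ip{r}{\rh}+\|r\|^2\le4\tau\|r\|+4\tau^2+2\alpha\|b\|_1 .
\]
Now $\gh-g-b=\beta(\bar f-k_\sigma*f)-(\rh-r)$, and $\|\beta(\bar f-k_\sigma*f)\|_*\le\tau$ by Lemma \ref{lem:var} with $v=\beta f$. This proves the bound. Under \eqref{eq:bw}, $\delta\to0$ because $\tau\to0$ and $\|b\|_1\to0$. If $f\in L^2$, then $\|\gh-g\|_*\le\delta+\|b\|\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l1}]
Let $Z=\gh-g-b$. Using $\gh\ge0$, and then separating the cases $|Z|\le\delta$ and $|Z|>\delta$, we have
\[
(g-\gh)_+\le\min\{g,|b|+|Z|\}\le|b|+\min\{g,\delta\}+Z^2/\delta .
\]
Both $g$ and $\gh$ integrate to one and $\|Z\|_*\le\delta$, so
\[
\tfrac12\E\|\gh-g\|_1=\E\int(g-\gh)_+\le\|b\|_1+\int\min\{g,\delta\}+\delta .
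\]
All three terms tend to zero, the middle one by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decon}]
Take $f=\fobs$ and $\alpha=(\beta-1)u\ge0$, so that $\beta f-\alpha=\ftar+(\beta-1)(\fcon-u)$. By Assumption A this equals $\ftar$ almost everywhere on the support of $\ftar$ and is nonpositive almost everywhere off it. Hence $g=\ftar$ almost everywhere. In particular $g$ is a pdf, and Corollary \ref{cor:l1} applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem{chagny20}
G.~Chagny, A.~Channarond, V.~H. Hoang, and A.~Roche.
Adaptive nonparametric estimation of a component density in a two-class mixture model.
arXiv:2007.15518, 2020.

\bibitem{devroye83}
L.~Devroye.
The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates.
\emph{Annals of Statistics}, 11(3):896--904, 1983.

\bibitem{folland}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}.
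Wiley, second edition, 1999.

\bibitem{gajek86}
L.~Gajek.
On improving density estimators which are not bona fide functions.
\emph{Annals of Statistics}, 14(4):1612--1618, 1986.

\bibitem{glad03}
I.~K. Glad, N.~L. Hjort, and N.~G. Ushakov.
Correction of density estimators that are not densities.
\emph{Scandinavian Journal of Statistics}, 30(2):415--427, 2003.

\bibitem{humbert20}
P.~Humbert, B.~Le~Bars, L.~Minvielle, and N.~Vayatis.
Robust kernel density estimation with median-of-means principle.
arXiv:2006.16590, 2020.

\bibitem{ks12}
J.~Kim and C.~D. Scott.
Robust kernel density estimation.
\emph{Journal of Machine Learning Research}, 13:2529--2565, 2012.

\bibitem{scheffe47}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem{vs14}
R.~A. Vandermeulen and C.~D. Scott.
Robust kernel density estimation by scaling and projection in Hilbert space.
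In \emph{Advances in Neural Information Processing Systems 27}, pages 433--441, 2014. arXiv:1411.4378.

\end{thebibliography}

\end{document}
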